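\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Loss}{\mathrm{Loss}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Limits of Memory Compression for\\ Sequence Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marsden and Hazan showed that a marginally stable linear dynamical system of any hidden dimension can be predicted from a short window of its history, provided its spectrum avoids a wedge of half-angle $\delta$. Their algorithm, the Vovk--Azoury--Warmuth (VAW) forecaster on recent inputs and outputs, has cumulative loss $O(\delta^{-4}\log^2T)$. We determine how far this compression of the past can go. For small $\eps$, average squared error $\eps$ requires
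\[
\Theta\big(\delta^{-2}\log^2(1/\eps)\big)
\]
bits of memory. The lower bound holds for every randomized predictor, even one that reads exact real numbers and has unlimited computation. The matching algorithm is least squares on noise-shaped data. It attains cumulative loss $O(\delta^{-2}\log T)$ with $O(\delta^{-2}\log^2T)$ bits, and that many bits are needed even for loss $T^{0.99}$. For freely evolving systems we find the exact constant for general spectra: the best $S$-bit error is $\exp(-(1+o(1))\sqrt{8\gamma S\log2})$, where $e^{-\gamma}$ is the logarithmic capacity of the allowed spectrum on the unit circle. Finally, we show that the original algorithm, under its best tuning, has worst-case loss $\Theta(\delta^{-3}\log^2T)$.
\end{abstract}

\section{Introduction}

A marginally stable linear dynamical system may never forget its inputs, and its hidden state may have arbitrarily many coordinates. Sequence preconditioning \cite{usp,mh} shows that a predictor can nevertheless discard almost all of the past. If a monic polynomial of degree $n$ is small on the spectrum, then the next output is nearly a linear function of the last $n$ inputs and outputs. Marsden and Hazan \cite{mh} apply this with Faber polynomials for the wedge
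\[
W_{\pi-\delta}=\{z\in\mathbb C:\ |z|\le1,\ |\arg z|\le\pi-\delta\}.
\]
They take $n=O(\delta^{-2}\log T)$ and learn the linear function with VAW, which gives loss $O(\delta^{-4}\log^2T)$.

A short window need not hold little information. The preconditioner has exponentially large coefficients, so each sample in the window must be known very precisely. Marsden and Hazan discuss this tension in terms of description length. They list the memory footprint of VAW as a limitation and ask for the right dependence on $\delta$. We study the underlying question: \emph{how many bits about the past must any predictor keep?} Table~\ref{tab} summarizes the answer.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Predictor} & \textbf{Cumulative loss} & \textbf{Memory}\\ \hline
VAW, as analyzed in \cite{mh} & $O(\delta^{-4}\log^2T)$ & $O(\delta^{-4}\log^2T)$ real numbers\\ \hline
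VAW, best tuning (Theorem~\ref{thm:vaw}) & $\Theta(\delta^{-3}\log^2T)$ & $O(\delta^{-4}\log^2T)$ real numbers\\ \hline
Algorithm~\ref{alg} (Theorem~\ref{thm:upper}) & $O(\delta^{-2}\log T)$ & $O(\delta^{-2}\log^2T)$ bits\\ \hline
Any predictor (Corollary~\ref{cor:main}) & at most $T^{0.99}$ & $\Omega(\delta^{-2}\log^2T)$ bits\\ \hline
\end{tabular}
\caption{\label{tab}Bounds for spectra in $W_{\pi-\delta}$, with unit norms and $T$ at least a fixed power of $1/\delta$.}
\end{table}

We use the model of \cite{mh}. Scalar inputs and outputs satisfy
\[
\mathbf h_t=\mathbf A\mathbf h_{t-1}+\mathbf Bu_t,\qquad y_t=\mathbf C\mathbf h_t,\qquad \mathbf h_0=0,
\]
where $\mathbf A$ is diagonalized by a matrix of condition number $\kappa$. A \emph{$(K,M)$-instance} is a real system of any dimension, together with an input sequence, such that $\mathbf A$ has spectrum in $K$, $\kappa\|\mathbf B\|\|\mathbf C\|\le M$, and $|u_t|,|y_t|\le1$ for $t\le T$. We write $\Loss=\sum_{t\le T}(\hat y_t-y_t)^2$.

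An \emph{$S$-bit predictor} has a state $m_t\in\{0,1\}^S$, with $m_0$ fixed, and acts by
\[
\hat y_t=\phi_t(m_{t-1},u_t,\omega),\qquad m_t=\psi_t(m_{t-1},u_t,y_t,\omega).
\]
Here $\phi_t,\psi_t$ are arbitrary measurable maps and $\omega$ is a random seed independent of the instance.

\subsection{Our Results}

\paragraph{The Optimal Memory at Each Accuracy:} For $C\delta^{-2}(\log T)/T\le\eps\le c\delta^5$, the least memory that guarantees loss $\eps T$ is $\Theta(\delta^{-2}\log^2(1/\eps))$ bits (Corollary~\ref{cor:main}). The lower bound, Theorem~\ref{thm:lower}, holds for general star-shaped spectra, including $[-1,1]$. The upper bound, Theorem~\ref{thm:upper}, is deterministic and uses $\mathrm{poly}(n)$ arithmetic operations per round. At its most accurate setting, its loss bound is the square root of the one in \cite{mh}.

\paragraph{The Exact Constant for Free Evolution:} When the input is a single impulse, we find the leading term in the exponent of the optimal $S$-bit error (Theorem~\ref{thm:sharp}). For the wedge, long-run error $\eps\to0$ costs
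\[
(1+o(1))\,\frac{\log^2(1/\eps)}{8\log2\,\cdot\,\log\sec(\delta/2)}\quad\text{bits}.
\]

\paragraph{The Exact Rate of the Original Algorithm:} The guarantee of \cite{mh} improves from $\delta^{-4}\log^2T$ to $\delta^{-3}\log^2T$. No choice of window length and regularization improves either factor further (Theorem~\ref{thm:vaw}).

\subsection{Tightness and the Role of the Memory Model}

The lower bound discussed in \cite{mh} is the cyclic permutation of \cite{complex}. It forces a window of order $1/\delta$ and does not grow with the accuracy. Window length is also a meaningful measure only for restricted predictors, since one real register can encode an entire history. Counting bits needs no such restriction. Our lower bound gives the predictor a clock, randomness, exact observations and unlimited work within a round, all free of charge. The hard systems are normal, and their inputs are known in advance.

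\subsection{Related Work}

Dimension-free prediction by spectral filtering goes back to \cite{hsz}, and polynomial preconditioning to \cite{usp}. The closest later work is by Ran-Milo, Assos and Hazan \cite{rah}. They use $\widetilde O(k)$ parameters for systems with $k$ difficult modes, and show that filter predictors with bounded coefficients need $k$ filters. Their bounds count real parameters, and $k$ is unbounded in our setting. Finite-state prediction has been studied for other tasks, such as competing with the empirical mean \cite{df} and compressing regression histories \cite{alv}. We know of no earlier tight bound in bits for the present problem.

\paragraph{Prediction Theory.} For stationary processes with spectrum on an arc, Rosenblatt \cite{ros} showed that the error of prediction from $n$ exact samples decays exponentially. The survey \cite{bg} explains the role of capacity in this rate. Theorem~\ref{thm:sharp} is a counterpart with bits in place of samples. Our lower bound follows the known principle that memory is at least the information shared by past and future \cite{sc}. In general that information is not an upper bound on memory \cite{sklv}, so the matching algorithms need separate ideas.

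\paragraph{Quantization and Least Squares.} The filters in Lemma~\ref{lem:filter} are those of G\"unt\"urk's exponentially accurate sigma-delta schemes \cite{gun}; see also \cite{dgk}. Treating segments of a binary word by different modulators is known in circuit design \cite{fkm}. We add a digit-by-digit choice of filters whose total state has optimal size. Recovering a number from its residue and a coarse prediction is the principle of modulo converters \cite{mod}. The shift structure of lagged covariances is classical \cite{morf}, and pseudo-determinant arguments for unregularized regression appear in \cite{gghs}.

\section{Theoretical Results Overview}

We first fix notation and the facts we quote. We then describe the ideas informally.

\subsection{Overview of Notation and Background}

Throughout, $0<\delta\le1/4$, logarithms are natural, and $c,C$ and implied constants are absolute. Let $\T$ be the unit circle and $\Gamma=\T\cap W_{\pi-\delta}$. We call $\T\setminus\Gamma$ the \emph{gap}. For $F(w)=\sum_jF_jw^j$, write $\|F\|_K=\sup_K|F|$, $\|F\|_1=\sum_j|F_j|$ and $(F*x)_t=\sum_jF_jx_{t-j}$. Data sequences vanish for $t\le0$. Diagonalizing $\mathbf A$ gives
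\begin{equation}\label{eq:modes}
y_t=\sum_i\mu_i\sum_{s\ge0}z_i^su_{t-s},\qquad z_i\in K,\qquad \sum_i|\mu_i|\le M.
\end{equation}
Conversely, the impulse response $\re\sum_{i\le N}\mu_iz_i^s$ is realized by $N$ scaled $2\times2$ rotation blocks with eigenvalues $z_i,\bar z_i$. This system has $\kappa=1$ and $\|\mathbf B\|\|\mathbf C\|=\sum_i|\mu_i|$.

We use the Markov and Chebyshev inequalities for polynomials on an interval \cite{be}, and the following facts.
\begin{itemize}
\item[(F1)] A compact set $K$ contains $N$ points, called Fekete points, with $\prod_{i<j}|z_i-z_j|\ge(\capa K)^{N(N-1)/2}$. The minimum of $\|p\|_K^{1/m}$ over monic $p$ of degree $m$ tends to $\capa K$. Also $\capa\Gamma=\cos(\delta/2)$ and $\capa[-1,1]=1/2$ \cite[Ch.~5]{ran}.
\item[(F2)] With $\eta=\delta/\pi$, we have $-\log\capa W_{\pi-\delta}=(1+\eta)\log(1+\eta)+(1-\eta)\log(1-\eta)$ \cite{cs}. This lies in $[\eta^2,2\eta^2]$.
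\item[(F3)] For each $n$ there is a real monic $p$ of degree $n$ with $\|p\|_{W_{\pi-\delta}}\le4e^{-n\delta^2/\pi^2}$ \cite[Lemma~1]{mh}. With the constant $4$, this also follows from (F2) and the total-rotation bound for Faber polynomials \cite{gai}.
\end{itemize}

\subsection{Contribution One: Capacity Determines Memory}

Put $\Lambda=\log(1/\eps)$ and $\capa K=e^{-\gamma}$. Place $N$ modes at Fekete points and vary their amplitudes. The next $N$ outputs then fill a volume of about $e^{-\gamma N^2/2}$. From any one state, a predictor is accurate on a volume of only about $e^{-\Lambda N/2}$, even though it sees the outputs as they arrive. So it needs $e^{\Lambda N/2-\gamma N^2/2}$ states, which is $e^{\Lambda^2/(8\gamma)}$ at the best $N$.

For free evolution we match this with a hierarchy of preconditioners. Each stores only the digits of its prediction that the previous one cannot supply. The constants agree because the two descriptions of capacity in (F1) agree.

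\subsection{Contribution Two: Learning with Optimal Memory}

A window of length $n\approx\delta^{-2}\Lambda$ suffices, but its filters amplify errors by up to $e^{n\delta}$. Ordinary rounding therefore costs about $\delta^{-3}\Lambda^2$ bits. The amplification occurs only at frequencies in the gap, so we round in a way that keeps the error out of the gap. Then $O(\Lambda)$ bits per sample suffice.

Two difficulties remain. First, a noise-shaping quantizer must itself remember its past errors precisely. We feed each binary digit of the error back through its own filter, so that low-order digits can be forgotten sooner. Second, the usual preconditioning residual carries a factor $T$, which would put $\log T$ in place of $\Lambda$. We use boundedness of the outputs to remove this factor.

\subsection{Contribution Three: Why VAW Stops at $\delta^{-3}\log^2T$}

A periodic signal with spectrum spread over $\Gamma$ forces $n\gtrsim\delta^{-2}\log T$ and regularization $\lambda$ with $\log(1/\lambda)\gtrsim\delta^{-1}\log T$. VAW shrinks its prediction whenever the current feature vector looks new. Small pulses of doubling heights make this happen about $n\log(1/\lambda)$ times, even for the system $y_t=u_t$.

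\section{Main Theorems and Proofs}

\paragraph{The lower bound.} We begin with a single block of outputs.

\begin{lemma}[One block]\label{lem:block}
Let $z_1,\dots,z_N\in\mathbb C$ have $\Delta=\prod_{i<j}|z_i-z_j|>0$. Let $\xi_1,\dots,\xi_N$ be independent and uniform on centered discs of radii at least $r$. Suppose that the inputs are deterministic and that $y_{t+1+j}=\re\sum_i\xi_iz_i^j$ for $0\le j<N$. Then every $S$-bit predictor satisfies
\[
\frac1N\sum_{j=1}^N\mathbb E(\hat y_{t+j}-y_{t+j})^2\ge\frac{r^2}{28}\,(2^{-S}\Delta)^{2/N}.
\]
\end{lemma}

\begin{proof}
Let $v_i=(z_i^j)_{0\le j<N}$. The block of outputs is $Y=\sum_i(\re\xi_i\re v_i-\im\xi_i\im v_i)$. Expand the Vandermonde determinant $\det(v_1,\dots,v_N)$ multilinearly. Some choice of $\re v_i$ or $\im v_i$ in each column has determinant at least $2^{-N}\Delta$ in absolute value.

On a disc of radius $\rho$, the differential entropy of one coordinate given the other is at least $\log(\pi\rho^2)-\log(2\rho)$. Conditioning on the $N$ unchosen coordinates of the $\xi_i$ therefore gives
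\[
h(Y)\ge\log\Delta+N\log(\pi r/4).
\]

Fix the seed. Let $e=Y-\hat Y$, and let $\sigma^2=\mathbb E\|e\|^2/N$, which we may assume finite. Given $m_t$, each coordinate of $\hat Y$ is a function of the earlier coordinates of $Y$. So $Y\mapsto e$ is a bijection, and it preserves Lebesgue measure by Fubini's theorem. Since Gaussians maximize entropy,
\[
\tfrac N2\log(2\pi\mathrm e\sigma^2)\ge h(e)\ge h(e\mid m_t)=h(Y\mid m_t)\ge h(Y)-S\log2.
\]
Rearrange, use $32\mathrm e/\pi<28$, and average over the seed.
\end{proof}

\begin{theorem}[Memory lower bound]\label{thm:lower}
Let $K$ be a compact subset of the closed unit disc, closed under conjugation and star-shaped about $0$, with $\capa K=e^{-\gamma}>0$. For every $S$-bit predictor and $1\le N\le T$, some $(K,1)$-instance with a normal transition matrix of dimension $2N$ has
\[
\mathbb E\,\Loss\ge\frac{T}{4032N^2}\exp\Big(-\gamma(N-1)-\frac{2S\log2}{N}\Big).
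\]
\end{theorem}

\begin{proof}
Let $z_1,\dots,z_N$ be Fekete points of $K$ multiplied by $2^{-1/N}$. Then $z_i\in K$, $|z_i|^N\le1/2$, and $\Delta^{2/N}\ge\frac12e^{-\gamma(N-1)}$. Draw the $\mu_i$ independently and uniformly from the centered disc of radius $1/(2N)$, and take the impulse response $\re\sum_i\mu_iz_i^s$. Let $u_t=1$ when $t\equiv1\pmod N$, and $u_t=0$ otherwise. For $0\le j<N$,
\[
y_{kN+1+j}=\re\sum_i\mu_ib_{ik}z_i^j,\qquad b_{ik}=\sum_{l=0}^kz_i^{lN}=\frac{1-z_i^{(k+1)N}}{1-z_i^N}.
\]
We have $1/3\le|b_{ik}|\le2$. So $|y_t|\le1$, and Lemma~\ref{lem:block} applies to every complete block with $r=1/(6N)$. Complete blocks cover at least $T/2$ rounds. The bound thus holds on average over $\mu$, and hence for some $\mu$.
\end{proof}

\paragraph{The matching algorithm.} We need four lemmas. The first bounds the amplification in the gap.

\begin{lemma}[Growth in the gap]\label{lem:growth}
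A real polynomial $F$ of degree at most $n$ satisfies $\|F\|_\T\le e^{n\delta}\|F\|_\Gamma$.
\end{lemma}

\begin{proof}
The function $|F(e^{i\theta})|^2$ is a polynomial of degree at most $2n$ in $x=\sin(\theta/2)$, and $\Gamma$ corresponds to $|x|\le\cos(\delta/2)$. By Chebyshev's inequality, on $|x|\le1$ it is at most $(\sec\frac\delta2+\tan\frac\delta2)^{2n}\|F\|_\Gamma^2\le e^{2n\delta}\|F\|_\Gamma^2$.
\end{proof}

The next two lemmas are proved in Appendices~\ref{app:cert} and~\ref{app:round}.

\begin{lemma}[Preconditioning with bounded outputs]\label{lem:cert}
Let $n\ge\delta^{-2}$, $M\ge1$ and $\alpha=4e^{-n\delta^2/(4\pi^2)}$. For every $(W_{\pi-\delta},M)$-instance there are real polynomials $P,G$ with $P(0)=1$, $\deg P\le n$ and $\deg G<n$, such that $\|P\|_\Gamma,\|G\|_\Gamma\le CMn^3\alpha$ and
\[
|(P*y-G*u)_t|\le CM^2n^7\alpha\,\frac{T}{T-t+1}\qquad(1\le t\le T).
\]
\end{lemma}

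\begin{lemma}[Rounding with a small state]\label{lem:round}
Let $n\ge\delta^{-2}$ and $\ell=\lceil n\delta^2\rceil$. There is a deterministic procedure with $O(n\ell)$ bits of state that reads $x_t\in\mathbb R$ and immediately outputs $\tilde x_t\in2^{-80\ell}\Z$, such that $|\tilde x_t-x_t|\le e^{-\ell}$ and
\[
|(F*(\tilde x-x))_t|\le C\sqrt n\,e^{-\ell}\|F\|_\Gamma
\]
for all $t$ and all real polynomials $F$ of degree at most $n$.
\end{lemma}

Rounding also removes the comparator's norm from the analysis of least squares.

\begin{lemma}[Integer features]\label{lem:int}
Let $a_1,\dots,a_H\in\Z^D$ have norms at most $R$, where $R\ge1$. Put $V_t=\sum_{s\le t}a_sa_s^\top$ and let $\theta>1$. Then all but $D+D\log(HR^2)/\log\theta$ indices $t$ satisfy both $a_t\in\operatorname{range}V_{t-1}$ and $a_t^\top V_{t-1}^+a_t\le\theta$.
\end{lemma}

\begin{proof}
Let $\pdet$ be the product of the nonzero eigenvalues, with $\pdet0=1$. If $a_t\in\operatorname{range}V_{t-1}$, then step $t$ multiplies $\pdet$ by $1+a_t^\top V_{t-1}^+a_t$. Otherwise it multiplies $\pdet$ by $\operatorname{dist}(a_t,\operatorname{range}V_{t-1})^2$, by a Schur complement. There are at most $D$ steps of the second kind. The product of their factors is the Gram determinant of linearly independent integer vectors, so it is at least $1$. The factors of the first kind therefore have product at most $\pdet V_H\le(HR^2)^D$.
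\end{proof}

\begin{algorithm}[ht]
\caption{Least Squares on Noise-Shaped Data}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} gap $\delta$, window $n$, epoch length $H$
\For{$t=1$ to $T$}
\State If $t\equiv1\pmod H$, reset $V\gets0$ and $v\gets0$
\State Read $u_t$ and round it to $\tilde u_t$ by Lemma~\ref{lem:round}
\State Set $a_t=(\tilde y_{t-1},\dots,\tilde y_{t-n},\tilde u_t,\dots,\tilde u_{t-n+1})$
\State Predict $a_t^\top V^+v$, clipped to $[-1,1]$
\State Read $y_t$ and round it to $\tilde y_t$ by a second copy of Lemma~\ref{lem:round}
\State Update $V\gets V+a_ta_t^\top$ and $v\gets v+\tilde y_ta_t$, stored implicitly through \eqref{eq:shift}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Memory upper bound]\label{thm:upper}
Let $M\ge1$, $1\le H\le T$ and $n=\lceil C_0\delta^{-2}\log(MH/\delta)\rceil$, where $C_0$ is a large absolute constant. Algorithm~\ref{alg} keeps $O(\delta^{-2}\log^2(MH/\delta))$ bits, and on every $(W_{\pi-\delta},M)$-instance
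\[
\Loss=O\Big(\frac TH\,\delta^{-2}\log\frac{MH}\delta\Big).
\]
\end{theorem}

\begin{proof}
With $\ell$ and $\alpha$ as above, $\alpha\le5e^{-\ell/40}$. Since $\ell\ge C_0\log(MH/\delta)$ and $n\le\ell/\delta^2$, any fixed polynomial in $M,H,n$ is at most $e^{\ell/1000}$ once $C_0$ is large.

\emph{Loss.} Every round costs at most $4$. Fewer than $T/H$ final rounds have $T-t+1<T/H$, and we set them aside. Let $x^*=(-P_1,\dots,-P_n,G_0,\dots,G_{n-1})$. On all other rounds, Lemmas~\ref{lem:cert} and~\ref{lem:round} give
\[
\tilde y_t=a_t^\top x^*+\xi_t,\qquad|\xi_t|\le CM^2n^7H\alpha\le H^{-1/2}e^{-\ell/50}.
\]
Within one epoch, apply Lemma~\ref{lem:int} to the vectors $2^{80\ell}a_t$, with $D=2n$ and $\theta=e^{\ell/50}$. Here $\log(HR^2)=O(\ell)$, and both conditions of the lemma are invariant under scaling. So they hold in all but $O(n)$ rounds of the epoch.

Consider a round where they hold. Let $X$ have the earlier feature vectors of the epoch as rows, and let $\xi$ collect their residuals. Then $V=X^\top X$ and $v=Vx^*+X^\top\xi$, so
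\[
|a_t^\top V^+v-a_t^\top x^*|=|(XV^+a_t)^\top\xi|\le(a_t^\top V^+a_t)^{1/2}\|\xi\|\le e^{-\ell/100}.
\]
Hence $|\hat y_t-y_t|\le3e^{-\ell/100}\le H^{-1/2}$. Each epoch costs $O(n)$, and there are at most $2T/H$ epochs.

\emph{Memory.} Suppose the current epoch began at $t_0$. The entries of $V$ and $v$ are among the sums $\Sigma(i,j)=\sum_{s=t_0}^tx_{s-i}x'_{s-j}$, where $x,x'\in\{\tilde u,\tilde y\}$ and $0\le i,j\le n$. These satisfy
\begin{equation}\label{eq:shift}
\Sigma(i+1,j+1)=\Sigma(i,j)+x_{t_0-1-i}x'_{t_0-1-j}-x_{t-i}x'_{t-j}.
\end{equation}
It suffices to store the sums with $\min(i,j)=0$, the $n$ rounded samples of each stream before $t_0$, and the latest $n$. After scaling, these are $O(n)$ integers of $O(\ell)$ bits each. The two quantizers add $O(n\ell)$ bits.
\end{proof}

\begin{corollary}[Main result: the optimal memory]\label{cor:main}
Let $T\ge2$ and $C\delta^{-2}(\log T)/T\le\eps\le c\delta^5$, for suitable absolute constants $C,c$. The least $S$ for which some $S$-bit predictor has $\mathbb E\,\Loss\le\eps T$ on all $(W_{\pi-\delta},1)$-instances is
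\[
\Theta\big(\delta^{-2}\log^2(1/\eps)\big).
\]
\end{corollary}

\begin{proof}
For the upper bound use Theorem~\ref{thm:upper} with $H=\min\{T,\lceil\eps^{-2}\rceil\}$, so that $\log(H/\delta)=O(\log(1/\eps))$. If $H=T$, the loss is $O(\delta^{-2}\log T)$, since $1/\delta\le T$. Otherwise it is $O(T\eps^{8/5}\log(1/\eps))$. Both are at most $\eps T$ when $C$ is large and $c$ is small.

For the lower bound let $\Lambda=\log(1/\eps)\le\log T$, and apply Theorem~\ref{thm:lower} with $N=\lceil\Lambda/(10\gamma)\rceil$. By (F2), $N\le2\delta^{-2}\Lambda\le T$. Since $\log\delta^{-4}\le4\Lambda/5$,
\[
2S\log2\ge N\Big(\Lambda-\frac\Lambda{10}-\frac{4\Lambda}5-\log(16128\Lambda^2)\Big)\ge\frac{N\Lambda}{20}
\]
for small $c$. By (F2) again, the right side is $\Omega(\delta^{-2}\Lambda^2)$.
\end{proof}

\paragraph{The exact constant.} Consider the $(K,1)$-instances with input $u=(1,0,0,\dots)$. Define
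\[
\mathcal E_K(S)=\limsup_{T\to\infty}\ \inf_{S\text{-bit predictors}}\ \sup_{\text{such instances}}\ \frac{\mathbb E\,\Loss}T.
\]

\begin{theorem}[Free evolution]\label{thm:sharp}
Let $K$ be a compact subset of the closed unit disc, closed under conjugation, with $\capa(K\cap\T)=e^{-\gamma}\in(0,1)$. As $S\to\infty$,
\[
\log\frac1{\mathcal E_K(S)}=(1+o(1))\sqrt{8\gamma S\log2}.
\]
\end{theorem}

\begin{proof}
\emph{No predictor does better.} Take $N$ Fekete points $z_i$ of $K\cap\T$, and independent amplitudes $\mu_i$ uniform on the centered disc of radius $1/N$. In block $k$ the amplitudes are $\mu_iz_i^{kN}$, which have the same law. Lemma~\ref{lem:block} gives
\[
\mathcal E_K(S)\ge\frac1{28N^2}\exp\Big(-\gamma(N-1)-\frac{2S\log2}N\Big).
\]
Choose $N=\lceil\sqrt{2S\log2/\gamma}\,\rceil$.

\emph{A predictor attains the rate.} Fix $0<\gamma'<\gamma$. By (F1), some monic $q$ of degree $m$ has $|q|<e^{-\gamma'm}$ on $K\cap\T$. Averaging $q$ with $\overline{q(\bar z)}$ makes it real. By compactness the same bound holds on $K\cap\{|z|\ge r\}$ for some $r<1$.

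Fix an integer $J$ and put $\sigma=e^{-\gamma'mJ}$. For $1\le j\le J$, let $n_j=jJm$ and $p_j=q^{jJ}=\sum_{i=0}^{n_j}c_{j,i}z^{n_j-i}$. By \eqref{eq:modes},
\[
\Big|\sum_{i=0}^{n_j}c_{j,i}y_{t-i}\Big|\le\sup_{z\in K}|p_j(z)z^{t-1-n_j}|\le\sigma^j\qquad(t\ge t_0),
\]
where $t_0$ depends only on $q,r,J$. Let $[\,\cdot\,]_j$ round to the nearest multiple of $\sigma^j/n_j$, and set
\[
w_{0,t}=0,\qquad w_{j,t}=\sum_{i=1}^{n_j}[-c_{j,i}y_{t-i}]_j.
\]
For $t\ge t_0$ we have $|w_{j,t}-y_t|\le2\sigma^j$, and so $|w_{j,t}-w_{j-1,t}|\le4\sigma^{j-1}$.

At level $j$ the predictor keeps one counter for each of the next $n_j$ rounds. The counter for round $t$ accumulates the integer $n_j\sigma^{-j}w_{j,t}$ modulo $\lceil9n_j/\sigma\rceil$. Each summand is added in the round in which its output is read. The finished counter gives $w_{j,t}$ modulo a number that is at least $9\sigma^{j-1}$. Together with $w_{j-1,t}$, this determines $w_{j,t}$. The predictor decodes the levels in order and outputs $w_{J,t}$. Before $t_0$ it outputs $0$.

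From $t_0$ on, its squared error is at most $4e^{-2\gamma'mJ^2}$. Its memory, as $J\to\infty$, is
\[
S_J=\sum_{j=1}^Jn_j\big\lceil\log_2\lceil9n_j/\sigma\rceil\big\rceil=(1+o(1))\frac{\gamma'm^2J^4}{2\log2}.
\]
So the error is at most $\exp(-(1+o(1))\sqrt{8\gamma'S_J\log2})$. Since $S_{J+1}/S_J\to1$, the same bound holds for all large $S$. Finally let $\gamma'\uparrow\gamma$.
\end{proof}

\paragraph{The original algorithm.} Algorithm~2 of \cite{mh} has parameters $n\ge1$ and $\lambda>0$. It uses the raw features $a_t=(y_{t-1},\dots,y_{t-n},u_t,\dots,u_{t-n+1})$ and sets
\[
V_t=\lambda I+\sum_{s\le t}a_sa_s^\top,\qquad x_t=V_t^{-1}\sum_{s<t}y_sa_s,\qquad\hat y_t=a_t^\top x_t.
\]

\begin{theorem}[Exact rate of VAW]\label{thm:vaw}
There is an absolute constant $C_1$ such that, for $T\ge\delta^{-C_1}$, this algorithm satisfies
\[
\inf_{n,\lambda}\ \sup_{(W_{\pi-\delta},1)\text{-instances}}\Loss=\Theta(\delta^{-3}\log^2T).
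\]
\end{theorem}

\begin{proof}
For labels and feature coordinates in $[-1,1]$, the VAW guarantee \cite{vovk,aw} states that for every $x^*$,
\[
\Loss\le\sum_t(a_t^\top x^*-y_t)^2+\lambda\|x^*\|^2+2n\log(1+T/\lambda).
\]
Take $n=\lceil C\delta^{-2}\log T\rceil$, and form $x^*$ from Lemma~\ref{lem:cert} as before. Its residuals are at most $1/T$, and $\|P\|_\Gamma,\|G\|_\Gamma\le1$. Lemma~\ref{lem:growth} and Parseval's identity give $\|x^*\|^2\le2e^{2n\delta}$. The choice $\lambda=e^{-2n\delta}$ proves the upper bound.

For the lower bound fix $n,\lambda$ and put $R=\delta^{-3}\log^2T$. We may assume that $\Loss\le R$ on every instance. By taking $C_1$ large we may assume that $T$ exceeds any fixed polynomial in $R$.

\emph{Step 1: the identity system.} Suppose $y=u$, which is the case $\mathbf A=0$, $\mathbf B=\mathbf C=1$. Then $y_t=a_t^\top x^\circ$ for a coordinate vector $x^\circ$. With $\tau_t=a_t^\top V_t^{-1}a_t$, the definition of $x_t$ gives
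\[
y_t-\hat y_t=\tau_ty_t+\lambda a_t^\top V_t^{-1}x^\circ.
\]
Since $V_t^{-1}a_ta_t^\top V_t^{-1}\preceq V_{t-1}^{-1}-V_t^{-1}$, the squares of the last terms sum to at most $\lambda$. Hence
\begin{equation}\label{eq:shrink}
\Loss\ge\tfrac12\sum_t\tau_t^2y_t^2-\lambda.
\end{equation}
Let $1\le\rho\le2$ and $D_s=u_s-\rho u_{s-1}$. For each $0\le i<n$ there is a vector $b$ with $\|b\|^2\le5$ and $b^\top a_t=D_{t-i}$ for all $t$. By Cauchy--Schwarz, $\tau_t\ge(b^\top a_t)^2/b^\top V_tb$. Therefore
\begin{equation}\label{eq:lev}
\tau_{s+i}\ge\frac{D_s^2}{5\lambda+\sum_{s'\le s}D_{s'}^2}\qquad(0\le i<n).
\end{equation}

Now take $u\equiv1$. Then $|\hat y_t|\le2t^2/\lambda$, so every round $t\le\sqrt\lambda/2$ costs at least $1/4$. Thus $\lambda=O(R^2)$. Using \eqref{eq:lev} with $\rho=s=1$ in \eqref{eq:shrink} gives $\min(n,T)\le2(5\lambda+1)^2(R+\lambda)=O(R^6)$. In particular $N:=32n^2\le T^{1/8}$.

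\emph{Step 2: $n$ is large and $\lambda$ is small.} Let $Z$ be the set of $N$th roots of unity in $\Gamma$. Take an impulse input and the output $y_t=N^{-1}\sum_{z\in Z}z^{t-1}$. After round $n$ the feature vectors are $N$-periodic, and their input coordinates vanish.

By any time $t\ge T/2$, each of these periodic vectors has occurred at least $T/(4N)$ times. So any two of them satisfy $|a^\top V_t^{-1}a'|\le4N/T$. Also $x_t^\top V_tx_t\le\sum_{s<t}y_s^2\le T$, which gives $|a^\top x_t|\le2\sqrt N$ and $\|x_t\|^2\le T/\lambda$. From
\[
V_{t+1}(x_{t+1}-x_t)=y_ta_t-a_{t+1}a_{t+1}^\top x_t
\]
we get $|a^\top(x_{t+1}-x_t)|\le12N^{3/2}/T$.

The second half of the horizon contains at least $T/(4N)$ disjoint blocks of length $N$. Freeze $x_t$ at the start of each block. The squared changes in the predictions sum to at most $144N^5/T\le1$. In one block the frozen errors are $P*y$, where $P(w)=1-\sum_{i=1}^nx_{t,i}w^i$. By Parseval's identity their squares sum to $N^{-1}\sum_{z\in Z}|P(z)|^2$.

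This sum is at least $\|P\|_\Gamma^2/(2N)$. To see this, view $|P|^2$ on $\Gamma$ as a polynomial in $\sin(\theta/2)$. By Markov's inequality its derivative is at most $5n^2\|P\|_\Gamma^2$. In that variable every point of $\Gamma$ is within $\pi/N$ of $Z$, and $5\pi n^2/N<1/2$.

It follows that some block has $\|P\|_\Gamma^2\le16N^2(R+1)/T\le T^{-1/2}$. Since $P(0)=1$, Jensen's formula gives
\[
0\le(\pi-\delta)\log\|P\|_\Gamma+\delta\log\|P\|_\T,\qquad\text{so}\qquad\|P\|_\T\ge T^{1/(2\delta)}.
\]
On the other hand, $\|P\|_\T\le e^{n\delta}$ by Lemma~\ref{lem:growth}, and $\|P\|_\T\le1+\sqrt{nT/\lambda}$. As $2\sqrt{nT}\le T$ and $\delta\le1/4$, we conclude that
\begin{equation}\label{eq:forced}
n\ge\frac{\log T}{2\delta^2},\qquad\lambda^{-1/2}\ge T^{1/(2\delta)-1}\ge T^{1/(4\delta)}.
\end{equation}

\emph{Step 3: doubling pulses.} Let $J=\lfloor(\log_2T)/(4\delta)\rfloor$, so that $\lambda\le4^{-J}$ and $nJ\le\sqrt T$. Put $\rho=e^{1/\sqrt T}$, $\eta_k=2^{k-J-1}$ and $t_k=T+1-(J+1-k)n$. Use the identity system with
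\[
y_t=u_t=\tfrac12\rho^{t-T}+\sum_{k=1}^J\eta_k\mathbf 1\{t=t_k\}\in[0,1].
\]
The only nonzero values of $D_s$ are $D_1\le e^{-\sqrt T}\le\eta_1$, $D_{t_k}=\eta_k$ and $D_{t_k+1}=-\rho\eta_k$. At $s=t_k$, the denominator in \eqref{eq:lev} is at most $(5+1+1+\frac53)\eta_k^2$. So in each of the last $nJ$ rounds, $\tau_t\ge1/9$ and $y_t\ge1/(2e)$. By \eqref{eq:shrink} and \eqref{eq:forced}, $\Loss\ge nJ/(648e^2)-1=\Omega(R)$.
\end{proof}

\section{Conclusion}

\paragraph{Summary} Predicting a system with angular gap $\delta$ to small average error $\eps$ takes $\Theta(\delta^{-2}\log^2(1/\eps))$ bits. Polynomial preconditioning reaches this limit when combined with noise shaping, and for free evolution it reaches the exact constant. VAW on raw features has optimal worst-case loss $\Theta(\delta^{-3}\log^2T)$.

\paragraph{Limitations} As in the theorems of \cite{mh}, the data are scalar, noiseless and bounded. We count the state kept between rounds and not the workspace within a round. Algorithm~\ref{alg} must know where the gap is, while VAW does not. Corollary~\ref{cor:main} does not cover $\eps>c\delta^5$. We also do not claim that loss $O(\delta^{-2}\log T)$ is optimal when memory is unlimited.

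\paragraph{Future Directions} The leading constant in Corollary~\ref{cor:main} is open. With arbitrary inputs the predictor must track both the system's state and its response to new inputs, so we expect a larger constant than in Theorem~\ref{thm:sharp}.

\appendix

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

\begin{proof}
\textbf{Part I: The polynomials.} Let $W'=W_{\pi-\delta/2}$. By (F3) there is a real monic $p$ of degree $n$ with $\|p\|_{W'}\le\alpha$. With the modes of \eqref{eq:modes}, define
\[
g(\xi)=\sum_i\mu_i\frac{p(\xi)-p(z_i)}{\xi-z_i},\qquad P(w)=w^np(1/w),\qquad G(w)=w^{n-1}g(1/w).
\]
The coefficients of $g$ are real, because the numbers $\sum_i\mu_iz_i^s=\mathbf C\mathbf A^s\mathbf B$ are real.

The set $W'$ is a union of unit segments. Markov's inequality on each segment gives
\begin{equation}\label{eq:markov}
\|f'\|_{W'}\le2n^2\|f\|_{W'}\qquad(\deg f\le n).
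\end{equation}
Any $\xi,z\in W'$ are joined within $W'$ by a path of length at most $|\xi-z|/\sin(\delta/2)$. Indeed, if the straight segment leaves $W'$, then the angle between $\xi$ and $z$ is at least $\delta$, and the path through $0$ works. Integrating $p'$ along this path gives $\|g\|_{W'}\le2Mn^2\alpha/\sin(\delta/2)\le CMn^3\alpha$. This proves the bounds on $\|P\|_\Gamma$ and $\|G\|_\Gamma$.

\textbf{Part II: The residual.} Continue the system with $u_t=0$ for $t>T$, so that $|y_t|\le MT$ for all $t$. Put $r=P*y-G*u$. Since $G(w)=\sum_i\mu_i(P(w)-w^np(z_i))/(1-z_iw)$, we obtain the preconditioning identity of \cite{usp}:
\[
r_t=\sum_i\mu_ip(z_i)\sum_{s\ge0}z_i^su_{t-n-s}.
\]
Choose a smooth $\chi:\T\to[0,1]$ that equals $1$ for $|\arg w|\ge\pi-\delta/2$ and $0$ for $|\arg w|\le\pi-3\delta/4$. We can make its $k$th angular derivative $O(\delta^{-k})$ for $k\le2$. Smooth functions on $\T$ act on bounded sequences by convolution with their Fourier coefficients. Splitting $r=\chi*r+(1-\chi)*r$ gives
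\[
r=f_0*u+f_1*y-f_2*u,
\]
where
\[
f_0=\chi\sum_i\frac{\mu_ip(z_i)w^n}{1-z_iw},\qquad f_1=(1-\chi)P,\qquad f_2=(1-\chi)G.
\]
Here $|1-z_iw|\ge\sin(\delta/4)$ on the support of $\chi$. The identity $\chi*r=f_0*u$ holds mode by mode. For $|z_i|<1$ it is the convolution theorem. For $|z_i|=1$ it follows by taking a radial limit, using dominated convergence and the finite support of $u$.

Each $f_k$ and its first two angular derivatives are $O(Mn^7\alpha)$. For $f_0$ this follows by direct differentiation, as $1/\delta\le n$. For $f_1$ and $f_2$ it follows from \eqref{eq:markov}, because $1/w\in W'$ on the support of $1-\chi$. So the $j$th Fourier coefficient of each $f_k$ is $O(Mn^7\alpha/(1+j^2))$. We have $|u_s|\le1$ for all $s$, and $|y_s|\le1$ for $s\le T$. Therefore
\[
|r_t|\le CMn^7\alpha\Big(1+MT\sum_{j\ge T-t+1}j^{-2}\Big)\le3CM^2n^7\alpha\,\frac T{T-t+1}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

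We first record the properties of G\"unt\"urk's filters \cite{gun} that we need.

\begin{lemma}\label{lem:filter}
For each $m\ge1$ there is a real polynomial $U_m$ with $U_m(0)=1$, $\deg U_m\le m^2$, $\|U_m\|_1\le20$, and $|U_m|\le(m\delta)^m$ on the gap.
\end{lemma}

\begin{proof}
For $0\le j<m$ let $\nu_j=1+j^2$ and $d_j=\prod_{i\ne j}\nu_i/(\nu_i-\nu_j)$. Put $U_m(w)=1-\sum_jd_j(-w)^{\nu_j}$. We have $d_0\le\prod_{i\ge1}(1+i^{-2})=\sinh(\pi)/\pi<4$. For $j\ge1$,
\[
|d_j|\le\frac4{j^2}\prod_{\substack{1\le i<m\\i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac8{j^2}\cdot\frac{((m-1)!)^2}{(m-1-j)!\,(m-1+j)!}\le\frac8{j^2}.
\]
So $\|U_m\|_1\le20$. The number $U_m(-e^{i\theta})$ is the error at $0$ of Lagrange interpolation of $x\mapsto e^{i\theta x}$ at the nodes $\nu_j$. By the Hermite--Genocchi formula, its modulus is at most $|\theta|^m\prod_j\nu_j/m!\le m!\,|\theta|^m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
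\textbf{Part I: One filter for each digit.} Put $\beta=\ell/\delta$, so that $\beta\ge n\delta$ and $\beta^2\le2n\ell$. Let $b_0=80\ell$ and $b_1=b_0+\lceil2\beta\rceil=O(\beta)$. For each integer $b\in(b_0,b_1]$ define
\[
k=\lfloor b/10\rfloor,\qquad s=k/\ell\ge8,\qquad m=\Big\lceil\frac1{\delta s\log s}\Big\rceil,\qquad Q_b=U_m^k.
\]
Then $Q_b(0)=1$ and $\|Q_b\|_1\le20^k\le2^{b/2}$. Also
\[
\frac1{s\log s}\le m\delta\le\frac1{16}+\frac14<\frac1e.
\]
The function $x\log(1/x)$ increases on $(0,1/e]$, so $m\delta\log(1/(m\delta))\ge1/s$. Consequently
\begin{equation}\label{eq:att}
|Q_b|\le(m\delta)^{mk}\le e^{-k/(\delta s)}=e^{-\beta}\quad\text{on the gap}.
\end{equation}
The degrees satisfy
\[
\deg Q_b\le km^2\le2k+\frac{2\beta^2}{k\log^2(k/\ell)}.
\]
Each is $O(\beta+\beta^2/\ell)=O(n)$. Each value of $k$ occurs at most ten times, and $\sum_{k\ge8\ell}1/(k\log^2(k/\ell))\le1/\log7$. Hence
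\begin{equation}\label{eq:total}
\sum_b\deg Q_b=O(\beta^2)=O(n\ell).
\end{equation}

\textbf{Part II: The procedure.} For each $b$, keep the last $\deg Q_b$ terms of a binary sequence $e_b$, initially zero. On reading $x_t$, compute the left side of
\[
x_t-\sum_b2^{-b}\sum_{i\ge1}Q_{b,i}\,e_{b,t-i}=\tilde x_t+\sum_b2^{-b}e_{b,t}+\rho_t.
\]
Its binary expansion defines the right side, with $\tilde x_t\in2^{-b_0}\Z$, $e_{b,t}\in\{0,1\}$ and $0\le\rho_t<2^{-b_1}$. Output $\tilde x_t$, store the digits $e_{b,t}$, and discard $\rho_t$. By \eqref{eq:total} the state has $O(n\ell)$ bits.

\textbf{Part III: The error.} Rearranging the last display gives
\[
x-\tilde x=\sum_b2^{-b}Q_b*e_b+\rho.
\]
So $|x_t-\tilde x_t|\le\sum_{b>b_0}2^{-b/2}+2^{-b_1}\le e^{-\ell}$.

Now let $F$ be real, with $\deg F\le n$ and $\|F\|_\Gamma=1$. Lemma~\ref{lem:growth} gives $\|F\|_\T\le e^\beta$. Then $|FQ_b|\le2^{b/2}$ on $\Gamma$, and $|FQ_b|\le1$ on the gap by \eqref{eq:att}. By Parseval's identity and Cauchy--Schwarz, $\|FQ_b\|_1\le C\sqrt n\,2^{b/2}$ and $\|F\|_1\le C\sqrt n\,e^\beta$. Therefore
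\[
|(F*(x-\tilde x))_t|\le C\sqrt n\Big(\sum_{b>b_0}2^{-b/2}+e^\beta2^{-b_1}\Big)\le C\sqrt n\,e^{-\ell}.\qedhere
\]
\end{proof}

\end{document}
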